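\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\RR{\mathbb R}
\def\1{\mathbf 1}
\def\KL{\mathrm{KL}}
\newtheorem{assumption}{\sc Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{\sc Remark}

\begin{document}

\title{\bf Online simultaneous inference for entire quantile curves with optimal memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much working memory is needed to estimate an entire quantile curve in one pass as accurately as the batch estimator. The threshold is $(\log n)^4$ bits for all quantile levels together, whereas recursions on a grid of levels and quantile sketches need a power of $n$. We construct a comparison-based recursion that writes out a non-crossing curve from left to right and never reads it again. With $M$ bits it reproduces the empirical distribution function with uniform error of order $(\log n)^2/\sqrt{nM}$, and it needs no smoothness. We prove a matching lower bound for every one-pass algorithm, even if the density is smooth and the algorithm may write $n^{0.99}$ bits for arbitrary offline processing. First-order equivalence to the batch estimator is therefore possible if and only if $M/(\log n)^4\to\infty$. The recursion yields a uniform Bahadur representation, a Gaussian approximation and distribution-free simultaneous bands. Polylogarithmic memory also suffices for extreme quantile levels and for geometrically mixing data.
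\end{abstract}

\section{Introduction}

A single quantile of a data stream can be estimated efficiently with a few registers by stochastic approximation (Robbins and Monro, 1951; Tierney, 1983; Polyak and Juditsky, 1992). Questions about the shape of a distribution involve all quantiles at once. Chen, Keilbar and Wu (2025) addressed them with a smoothed stochastic gradient descent (SGD) algorithm whose estimates never cross. For smooth densities and interior levels, they showed that its averaged version has the Brownian-bridge approximation of the empirical quantile process.

The memory of that algorithm is constant \emph{per quantile level}, while the inference concerns a continuum of levels. An implementation needs a grid that resolves the curve below the sampling error. This takes at least of order $n^{1/2}$ levels in general, and $n^{1/4}$ levels if the density is Lipschitz and one interpolates. Optimal sketches with rank error $\varepsilon$ use about $1/\varepsilon$ words (Karnin, Lang and Liberty, 2016; Gupta, Singhal and Wu, 2024), which is again $n^{1/2}$. For reasons of metric entropy, no method that keeps the curve in memory can avoid a power of $n$.

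Inference, however, does not require the curve to be kept. A band can be drawn or transmitted from left to right, and a test needs only a running maximum. The appropriate model is the one used by Munro and Paterson (1980) for sorting, with a small working memory and a write-only output. We determine the exact order of the statistical cost of memory in this model. With $M$ bits, the best attainable uniform distance from the empirical distribution function $F_n$ is
\begin{equation}\label{eq:headline}
\inf_{\widehat F}\ \sup_F\ \EE|\widehat F-F_n|_\infty\ \asymp\ \frac{(\log n)^2}{\sqrt{nM}},
\qquad C(\log n)^2\le M\le n^c.
\end{equation}
Corollary~\ref{cor:exact} gives the precise statement. Thus order $(\log n)^4$ bits are necessary and sufficient for estimating the whole curve at the rate $n^{-1/2}$, and any diverging multiple of this amount gives full efficiency.

For the upper bound we introduce a \emph{sweep}. It keeps exact counts on a very coarse grid and recovers the finer shape of the curve from fresh observations, one small piece at a time. It uses only comparisons and has no learning rate or bandwidth. We prove non-asymptotic bounds for every continuous distribution, including bounds that hold at all times, at extreme levels and under serial dependence. A Bahadur representation and simultaneous bands follow.

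The lower bound accounts for the four logarithms. An error of size $\varepsilon$ can be spread over $\log n$ spatial scales, so each scale must be resolved to $\varepsilon/\log n$. This costs two logarithms. The error can occur at polynomially many locations, which costs a third. The fourth arises because the memory must carry information about the past on $\log n$ time scales at once.

The closest earlier work is Lebeda and T\v etek (2024). They test whether a stream follows a known distribution or is at Kolmogorov distance $\varepsilon$ from it, using $O(\varepsilon^{-2})$ observations and $O(\log^4(1/\varepsilon))$ words. They observe that intervals of small probability need few observations, so that dyadic intervals can be examined in successive batches. We rely on this idea. Their intervals come from the known null distribution and their procedure returns only a decision. Here the partition has to be learned during the pass, and the pieces have to be assembled into an efficient estimate. Our lower bound builds on the Fisher information inequalities for quantized data of Barnes, Han and \"Ozg\"ur (2020), and on the accounting of information over time scales that Braverman, Garg and Woodruff (2020) developed for the coin problem.

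Among other related work, Guha and McGregor (2009) and McGregor and Valiant (2012) select one quantile of a randomly ordered stream with very little memory. Quan and Lin (2022) study optimal memory for nonparametric estimates that are kept in memory. Liu and Hu (2026) treat a growing grid of levels under local privacy, with memory proportional to the grid. Li, Lei and Wu (2026) obtain density-free intervals for one quantile under dependence, with linear storage.

Section~\ref{sec:sweep} defines the sweep and Section~\ref{sec:tail} bounds its error. Section~\ref{sec:bahadur} treats inference, Section~\ref{sec:lower} the lower bound and Section~\ref{sec:tests} statistics that need no output. Section~\ref{sec:conclusion} concludes. The proofs are in the Supplementary Material.

\emph{Notation:} We write $|g|_\infty$ for the supremum norm and $|\cdot|$ for the Euclidean norm. The relation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Constants are absolute unless stated otherwise. A \emph{word} holds one observation or one counter. Bits are counted explicitly in Section~\ref{sec:lower}.

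\section{A Sweeping Recursion for Quantile Curves}\label{sec:sweep}

Let $X_1,X_2,\ldots$ have distribution function $F$ and quantile function $Q$. Let $F_n$ and $\widehat Q_n$ be their empirical versions. For use in Section~\ref{sec:tests} we attach a mark $\xi_k\in[-1,1]$ to $X_k$ and put
\[
H(x)=\EE\big(\xi_1\1_{\{X_1\le x\}}\big),\qquad
H_n(x)=\frac1n\sum_{k=1}^n\xi_k\1_{\{X_k\le x\}}.
\]
The main case is $\xi_k\equiv1$, where $H=F$ and $H_n=F_n$. The algorithm has three positive integer parameters: a grid size $K$, a confidence parameter $L\ge\log n$ and a sweep length $s\le n$. It writes out an approximation of $H_n$ while reading observations $n+1,\ldots,n+s$. We will be able to take $s=o(n)$.

The idea is that about $nh$ observations determine the probability of an interval of mass $h$ to within $n^{-1/2}$. There are $1/h$ such intervals, so one counter can visit all of them in $n$ steps, whatever the value of $h$.

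\emph{Coarse grid.} Put $\ell=24L$ and store the first $\ell K$ observations. Let $z_i$ be their $(i\ell)$-th smallest value for $0<i<K$, and let $z_0=-\infty$ and $z_K=\infty$. Then discard these observations, keeping only counters that maintain $H_t(z_i)$ exactly at each time $t$.

A \emph{block} is an ordered list of $K+1$ knots $a$, each with a value $y(a)$. The intervals $(a,b]$ between consecutive knots are its \emph{cells}. The sweep starts from the block with knots $z_i$ and values $y(z_i)=H_n(z_i)$. Its cells have mass at most $\mu=2/K$ with high probability.

Let $C_1$ be a large constant and let $J\ge0$ be the largest integer with $4^J\le s\mu/(C_1L^2)$. If there is none, let $J=0$. For $0\le j<J$ put
\[
w_j=2^{J-j}\Big\lfloor\frac{s}{6\cdot2^J}\Big\rfloor,\qquad
\eta_j=\frac{2^{-(J-j)/2}}{16},\qquad
m_j=\Big\lceil\frac{3L}{\eta_j}\Big\rceil,\qquad
m_j'=\Big\lceil\frac{3L}{\eta_j^2}\Big\rceil.
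\]

\emph{Splitting a block.} A block of depth $j<J$ receives a window of $2w_j$ consecutive observations. It treats each of its cells $(a,b]$ in parallel.

The first half of the window selects a pivot $c$, using only observations that fall into the cell. The next such observation becomes a candidate and is compared with the following $m_j'$. This is repeated $m_j$ times. The pivot is the candidate whose fraction of smaller observations is closest to $1/2$. If the half window ends first, set $c=a$.

The second half of the window determines the value at the pivot:
\begin{equation}\label{eq:recursion}
y(c)=\frac{y(a)+y(b)}2+\frac1{2w_j}\sum_k\xi_k\big(\1_{\{a<X_k\le c\}}-\1_{\{c<X_k\le b\}}\big).
\end{equation}
This is an empirical form of the classical Faber--Schauder midpoint expansion. The left $K$ and the right $K$ of the resulting cells form two blocks of depth $j+1$, and the parent is erased. Knots are identified by their position in the list, so coinciding knots cause no ambiguity.

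\emph{Schedule.} Number the blocks of depth $j$ from left to right by $i=0,\ldots,2^j-1$. Counting time from the start of the sweep, block $i$ receives the window
\begin{equation}\label{eq:schedule}
\big(\sigma_j+2iw_j,\ \sigma_j+2(i+1)w_j\big],\qquad \sigma_j=2(w_0+\cdots+w_{j-1}).
\end{equation}
All depths therefore work concurrently.

\emph{Output.} A block of depth $J$ is written out and erased. The output defines $\widetilde H_n(x)=y(a)$ for $a\le x<b$, where $a,b$ are consecutive knots. If $\xi_k\equiv1$, we truncate the values on $[z_{i-1},z_i)$ to $[y(z_{i-1}),y(z_i)]$ and take their running maximum before writing them. We then denote the output by $\widetilde F_n$ and set
\[
\widetilde Q_n(\tau)=\inf\{x:\widetilde F_n(x)\ge\tau\}.
\]
Quantile functions equal $-\infty$ for $\tau\le0$ and $\infty$ for $\tau>1$.

\begin{lemma}[Monotonicity and memory]\label{lem:memory}
For every data sequence, the sweep ends within $s$ steps, writes its knots in nondecreasing order and uses $O(KL)$ words. The functions $\widetilde F_n$ and $\widetilde Q_n$ are nondecreasing.
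\end{lemma}

\section{Non-asymptotic Tail Probability Bounds for the Sweep}\label{sec:tail}

We compare the output directly with the batch estimator. No density is required.

\begin{assumption}\label{asm}
The pairs $(X_k,\xi_k)$ are i.i.d., $|\xi_k|\le1$, and $F$ is continuous.
\end{assumption}

\begin{theorem}\label{thm:sweep}
Under Assumption~\ref{asm}, let $24KL\le n$ and put $\rho=CL/\sqrt{Ks}$ for a sufficiently large constant $C$. Then
\[
\PP\big(|\widetilde H_n-H_n|_\infty>\rho\big)\lesssim e^{-2L}.
\]
In particular, for $\xi_k\equiv1$ and outside the same event,
\begin{equation}\label{eq:sandwich}
\widehat Q_n(\tau-\rho)\le\widetilde Q_n(\tau)\le\widehat Q_n(\tau+\rho)\qquad\text{for all }0<\tau<1.
\end{equation}
\end{theorem}

\begin{remark}[Efficiency]\label{rem:efficient}
Let $\omega_n\to\infty$ arbitrarily slowly. Take $L=\lceil\log n\rceil$, $K\asymp\omega_nL^2$ and $s\asymp n/\sqrt{\omega_n}$. Then $\rho=o(n^{-1/2})$. Since $s=o(n)$, also $|F_{n+s}-F_n|_\infty=o_{\PP}(n^{-1/2})$. With $O(\omega_n\log^3n)$ words, the output is thus first-order equivalent to the empirical distribution function of all observations read.
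\end{remark}

The horizon need not be known, apart from the bound $L$ on its logarithm. At each time $n'\ge24KL$ that is a power of two, start a sweep of length $n'$. At time $n$, let $n'\in(n/4,n/2]$ be such a power of two, so that its sweep is complete. Update that sweep by the current counters:
\begin{equation}\label{eq:anytime}
\check H_n(x)=\widetilde H_{n'}(x)+H_n(z_{i-1})-H_{n'}(z_{i-1}),\qquad z_{i-1}\le x<z_i.
\end{equation}

\begin{theorem}[Unknown horizon]\label{thm:anytime}
Under Assumption~\ref{asm}, with probability $1-O(e^{-2L})$,
\[
|\check H_n-H_n|_\infty\lesssim\frac{L}{\sqrt{Kn}}\qquad\text{for all }96KL\le n\le e^L.
\]
\end{theorem}

In the tails the sampling error is much smaller than $n^{-1/2}$. A finer coarse grid near the two ends makes the error of the sweep shrink at the same rate.

\begin{theorem}[Extreme levels]\label{thm:extreme}
Under Assumption~\ref{asm} with $\xi_k\equiv1$, let $48KL\le n$ and $3L\le s\le n$. There is a variant of the sweep with the properties in Lemma~\ref{lem:memory} such that, with probability $1-O(e^{-2L})$,
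\[
|\widetilde F_n(x)-F_n(x)|\lesssim L^{3/2}\Big(\frac{F(x)(1-F(x))}{Ks}\Big)^{1/2}\qquad\text{for all }x\in\RR.
\]
\end{theorem}

For dependent data, use only the observations at multiples of an integer $q$ to build the grid and to run a sweep of length $\lfloor s/q\rfloor$. The initial values $y(z_i)$ are the empirical frequencies among \emph{all} observations in $(\ell Kq,n]$.

\begin{theorem}[Dependent data]\label{thm:mixing}
Let $(X_k)$ be strictly stationary with continuous marginal $F$ and $\beta$-mixing coefficients $\beta(\cdot)$. If $48KLq\le n$ and $q\le s\le n$, then
\[
\PP\Big(|\widetilde F_n-F_n|_\infty>CL\sqrt{\frac{q}{Ks}}+C\frac{KLq}{n}\Big)\lesssim e^{-2L}+n\beta(q).
\]
\end{theorem}

Under geometric mixing one can take $q\asymp\log n$. In both of the last two theorems, $O(\omega_n\log^4n)$ words then make the error negligible, relative to $\{F(1-F)/n\}^{1/2}$ and to $n^{-1/2}$ respectively.

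\section{Bahadur Representation and Gaussian Approximation}\label{sec:bahadur}

Now let $(X_{1,k},\ldots,X_{p,k})$, $k\ge1$, be i.i.d.\ vectors with continuous marginals $F_i$ and quantile functions $Q_i$. The coordinates may be arbitrarily dependent. Run one sweep per coordinate with $L=\lceil\log(np)\rceil$ and $24KL\le n$.

\begin{theorem}[Uniform Bahadur representation]\label{thm:bahadur}
With probability $1-O(n^{-2})$,
\[
\max_{1\le i\le p}\sup_{0<\tau<1}\Big|F_i(\widetilde Q_{i,n}(\tau))-\tau-\big\{\tau-F_{i,n}(Q_i(\tau))\big\}\Big|
\lesssim\frac{L}{\sqrt{Ks}}+\Big(\frac Ln\Big)^{3/4}.
\]
\end{theorem}

Let $\mathcal B_1,\ldots,\mathcal B_p$ be jointly Gaussian Brownian bridges with
\[
\mathrm{Cov}(\mathcal B_i(\tau),\mathcal B_j(\tau'))=\PP\big(X_{i,1}\le Q_i(\tau),\,X_{j,1}\le Q_j(\tau')\big)-\tau\tau'.
\]

\begin{theorem}\label{thm:gauss}
For $0<\tau_0<\tau_1<1$, with a constant depending only on $\tau_0$ and $\tau_1$,
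\begin{align*}
\sup_{u\in\RR}\Big|&\PP\Big(\max_i\sup_{\tau_0\le\tau\le\tau_1}\sqrt n\,|F_i(\widetilde Q_{i,n}(\tau))-\tau|\le u\Big)\\
&-\PP\Big(\max_i\sup_{\tau_0\le\tau\le\tau_1}|\mathcal B_i(\tau)|\le u\Big)\Big|
\lesssim\Big(\frac{L^5}{n}\Big)^{1/4}+\Big(\frac{nL^3}{Ks}\Big)^{1/2}.
\end{align*}
\end{theorem}

\begin{remark}
Suppose, as in Chen, Keilbar and Wu (2025), that the densities $f_i$ have uniformly bounded derivatives and that $f_i(Q_i(\tau))$ is uniformly bounded below on $[\tau_0,\tau_1]$. By Taylor's formula, $F_i(\widetilde Q_{i,n}(\tau))-\tau$ can then be replaced by $f_i(Q_i(\tau))\{\widetilde Q_{i,n}(\tau)-Q_i(\tau)\}$. For $p$ polynomial in $n$, their Gaussian limit over the continuum of levels is thus attained with polylogarithmic memory per coordinate.
\end{remark}

Bands need neither a density estimate nor a bootstrap. Put $t=\{\log(2p/\alpha)/(2n)\}^{1/2}+\rho$. Theorem~\ref{thm:sweep} and the inequality $\PP(|F_n-F|_\infty>x)\le2e^{-2nx^2}$ of Massart (1990) give
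\[
\PP\big(\widetilde Q_{i,n}(\tau-t)\le Q_i(\tau)\le\widetilde Q_{i,n}(\tau+t)\text{ for all }i\le p,\ 0<\tau<1\big)\ge1-\alpha-O(n^{-2}).
\]
The two boundaries are shifts of the output, so they can be written during the sweep. If $\rho=o(n^{-1/2})$, then $t$ is $1+o(1)$ times the half-width of the corresponding batch band.

\section{The Exact Memory Requirement}\label{sec:lower}

We now show that no algorithm uses its memory better. An \emph{$(M,B)$-algorithm} reads i.i.d.\ observations $X_1,\ldots,X_n$ once. At step $t$ it computes a state $S_t\in\{0,1\}^M$ and writes a possibly empty binary string $O_t$. Both are arbitrary measurable functions of $t$, $S_{t-1}$, $X_t$ and an independent random seed. At most $B$ bits are written in total. The estimate $\widehat F$ is any measurable function of the seed, $S_n$ and $(O_1,\ldots,O_n)$.

The clock and the seed are free, and the output may be decoded offline with unlimited resources. Some limit on $B$ is needed, since otherwise the algorithm could copy the data.

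For an integer $\nu\ge1$, let $\mathcal F_\nu$ consist of the distributions on $[0,1]$ whose density takes values in $[1/2,3/2]$ and has its first $\nu$ derivatives bounded by one.

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $0<\kappa<1$ and $\nu\ge1$. There is $c=c(\kappa,\nu)>0$ such that the following holds for all large $n$ and $1\le M\le n^c$. For every $(M,n^{1-\kappa})$-algorithm there is $F\in\mathcal F_\nu$ with
\[
\PP\Big(\min\big\{|\widehat F-F|_\infty,\ |\widehat F-F_n|_\infty\big\}\ge c\,\frac{(\log n)^2}{\sqrt{nM}}\Big)\ge\frac12.
\]
\end{theorem}

\begin{corollary}[Exact memory requirement]\label{cor:exact}
Fix $0<\kappa<1/2$ and $\nu\ge1$. There are $c,C>0$ such that, for large $n$ and $C(\log n)^2\le M\le n^c$,
\begin{align*}
\inf\sup_{F\in\mathcal F_\nu}\EE|\widehat F-F_n|_\infty&\asymp\frac{(\log n)^2}{\sqrt{nM}},\\
\inf\sup_{F\in\mathcal F_\nu}\EE|\widehat F-F|_\infty&\asymp\frac1{\sqrt n}\Big(1+\frac{(\log n)^2}{\sqrt M}\Big).
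\end{align*}
The infima are over $(M,n^{1-\kappa})$-algorithms, and the constants depend only on $\kappa$ and $\nu$. Moreover, $\sqrt n\,|\widehat F-F_n|_\infty\to0$ in probability, uniformly over $\mathcal F_\nu$, is attainable if and only if $M/(\log n)^4\to\infty$.
\end{corollary}

\begin{remark}
The upper bound uses only a bounded density on $[0,1]$, and only to round observations to $O(\log n)$ bits. Hence no fixed degree of smoothness lowers the order of the memory. The lower bound applies equally to quantile curves. Indeed, if $|F(\widehat Q(\tau))-\tau|\le\varepsilon$ for all $\tau$, then $\widehat F(x)=\int_0^1\1_{\{\widehat Q(\tau)\le x\}}\,d\tau$ is within $\varepsilon$ of $F$.
\end{remark}

\section{Online Supremum Statistics}\label{sec:tests}

Supremum statistics can be computed without any output. Let $G$ be a given bounded function whose supremum and infimum over an interval can be evaluated. During a sweep, record only the supremum and infimum of $\widetilde H_{n'}-G$ on each coarse cell. By \eqref{eq:anytime}, these $2K$ numbers and the coarse counts at times $n'$ and $n$ determine $\check T_n=\sqrt n\,|\check H_n-G|_\infty$.

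\begin{corollary}\label{cor:tests}
Under Assumption~\ref{asm}, $\check T_n$ is maintained with $O(KL)$ words. With probability $1-O(e^{-2L})$,
\[
\big|\check T_n-\sqrt n\,|H_n-G|_\infty\big|\lesssim L/\sqrt K\qquad\text{for all }96KL\le n\le e^L.
\]
The same memory and accuracy are attainable for the two-sample statistic $\sqrt n\,|F_n-F_n'|_\infty$ of i.i.d.\ pairs $(X_k,X_k')$ with continuous marginals $F$ and $F'$.
\end{corollary}

Thus $O(\omega_n\log^3n)$ words give the value of the batch statistic up to $o(1)$, under the null hypothesis and under every alternative. As a by-product, this answers the two-sample question in Section~5 of Lebeda and T\v etek (2024).

The marks also cover conditional quantiles. Let $X_k$ be a covariate, $Y_k$ a response and $q_0$ a hypothesized conditional $\tau$-quantile function. With $\xi_k=\tau-\1_{\{Y_k\le q_0(X_k)\}}$ and $G=0$, one obtains a specification statistic of the type studied by Stute (1997), over the continuum of covariate values.

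\section{Conclusion}\label{sec:conclusion}

Efficient one-pass estimation of an entire quantile curve is possible exactly when the working memory grows faster than $(\log n)^4$ bits. A non-crossing, comparison-based recursion attains this threshold and supports simultaneous inference without smoothness assumptions. Our constants are large, and we make no claim about performance at moderate sample sizes. The lower bound concerns curves rather than scalar statistics. We do not know whether the additional logarithm in Theorems~\ref{thm:extreme} and \ref{thm:mixing} is necessary.

\section*{References}
{\footnotesize\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Barnes, L.~P., Han, Y. and \"Ozg\"ur, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. \emph{J. Mach. Learn. Res.} 21.

Braverman, M., Garg, S. and Woodruff, D.~P. (2020). The coin problem with applications to data streams. \emph{FOCS}.

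Chen, L., Keilbar, G. and Wu, W.~B. (2025). Online simultaneous inference for quantiles via smoothed stochastic gradient descent. arXiv:2505.13299.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. \emph{Ann. Probab.} 45.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. \emph{Ann. Statist.} 50.

Freedman, D.~A. (1975). On tail probabilities for martingales. \emph{Ann. Probab.} 3.

Guha, S. and McGregor, A. (2009). Stream order and order statistics: quantile estimation in random-order streams. \emph{SIAM J. Comput.} 38.

Gupta, M., Singhal, M. and Wu, H. (2024). Optimal quantile estimation: beyond the comparison model. arXiv:2404.03847.

Karnin, Z., Lang, K. and Liberty, E. (2016). Optimal quantile approximation in streams. \emph{FOCS}.

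Lebeda, C.~J. and T\v etek, J. (2024). Testing identity of distributions under Kolmogorov distance in polylogarithmic space. arXiv:2410.22123.

Li, X., Lei, Q. and Wu, W.~B. (2026). Directional bias in quantile SGD and score-inversion inference under dependence. arXiv:2611.28367.

Liu, Y. and Hu, Q. (2026). Infinite quantiles inference under local differential privacy. arXiv:2611.01353.

Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18.

McGregor, A. and Valiant, P. (2012). The shifting sands algorithm. \emph{SODA}.

Munro, J.~I. and Paterson, M.~S. (1980). Selection and sorting with limited storage. \emph{Theoret. Comput. Sci.} 12.

Polyak, B.~T. and Juditsky, A.~B. (1992). Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.} 30.

Quan, M. and Lin, Z. (2022). Optimal one-pass nonparametric estimation under memory constraint. arXiv:2208.08668.

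Robbins, H. and Monro, S. (1951). A stochastic approximation method. \emph{Ann. Math. Statist.} 22.

Stute, W. (1997). Nonparametric model checks for regression. \emph{Ann. Statist.} 25.

Tierney, L. (1983). A space-efficient recursive procedure for estimating a quantile of an unknown distribution. \emph{SIAM J. Sci. Statist. Comput.} 4.

Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. \emph{Ann. Probab.} 22.
\par}

\newpage
\appendix
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Proofs for Results in Sections~\ref{sec:sweep} and \ref{sec:tail}}

We allow a sweep to use any mass bound $\mu\in(0,2]$, and assume $K,s\le e^L$. Then $J\le L$. If $J\ge1$ and $C_1$ is large, the definitions give
\begin{equation}\label{eq:w}
s2^{-j}/12\le w_j\le s2^{-j}/6,\qquad 2^J\le\sqrt{s\mu}/L.
\end{equation}
In all cases, $2^{-J}\lesssim L/\sqrt{s\mu}$.

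\subsection{Proof of Lemma~\ref{lem:memory}}

\begin{proof}
The case $J=0$ is immediate. Otherwise, by \eqref{eq:schedule}, the two children of a block of depth $j<J-1$ occupy exactly the $2w_j$ steps that follow its window. So each block exists when its window opens, and each depth holds at most two blocks at a time. The last window of depth $j$ closes at time $\sigma_j+2w_0\le6w_0\le s$.

A cell stores its current candidate, its best candidate and a bounded number of counters. The sweep therefore uses $O(KJ)$ words, and the coarse grid uses $O(KL)$. The blocks of each depth are completed from left to right. The running maximum then gives monotonicity.
\end{proof}

\subsection{Two auxiliary results}

\begin{proposition}\label{prop:sweep}
Under Assumption~\ref{asm}, start a sweep from deterministic knots $z_0\le\cdots\le z_K$ whose cells have mass at most $\mu$. There is an event of probability $1-O(e^{-3L})$ on which the following holds for all initial values. For every $i$ and $x\in[z_{i-1},z_i)$, the error $\widetilde H_n(x)-H(x)$, before truncation and the running maximum, is within $CL\sqrt{\mu/s}$ of a convex combination of $y(z_{i-1})-H(z_{i-1})$ and $y(z_i)-H(z_i)$.
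\end{proposition}

\begin{proof}
\emph{Step 1: cell masses.} Put $\mu_0=\mu$ and $\mu_{j+1}=\mu_j(1/2+3\eta_j)$. Since $\sum_j6\eta_j<1$,
\[
\mu2^{-j}\le\mu_j\le3\mu2^{-j}.
\]
Consider a cell of depth $j<J$ with mass at most $\mu_j$, and condition on the data before its window. If its mass is at most $\mu_j/2$, both children have mass at most $\mu_{j+1}$ for any pivot.

Otherwise, by \eqref{eq:w}, the expected number of observations in the cell during the first half window is at least
\[
s\mu4^{-j}/24\ \ge\ C_1L^24^{J-j}/24\ \ge\ 2m_j(m_j'+1).
\]
The last inequality holds for large $C_1$ because $m_j(m_j'+1)\lesssim L^22^{3(J-j)/2}$. By Chernoff's bound, the search finishes except with probability $e^{-6L}$.

In the infinite stream, successive observations in the cell are i.i.d., and their ranks under the conditional law on the cell are uniform on $[0,1]$. Some candidate has rank within $\eta_j$ of $1/2$, except with probability $(1-2\eta_j)^{m_j}\le e^{-6L}$. By Hoeffding's inequality, all observed fractions are within $\eta_j$ of the ranks, except with probability $2m_je^{-6L}\le2e^{-5L}$. The pivot then has rank within $3\eta_j$ of $1/2$, so both children have mass at most $\mu_{j+1}$.

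At most $K2^J\le e^{2L}$ cells are split. Hence, with probability $1-O(e^{-3L})$, every cell of every depth $j$ has mass at most $\mu_j$.

\emph{Step 2: values at the knots.} Write $E(a)=y(a)-H(a)$. Given the data before its half window, the last term of \eqref{eq:recursion} has mean $H(c)-\{H(a)+H(b)\}/2$. Let $\zeta(V)$ be that term minus its mean, where $V=(a,b]$. Then
\[
E(c)=\{E(a)+E(b)\}/2+\zeta(V).
\]
Label the final knots of the $i$-th initial cell by $\lambda\in\{0,2^{-J},\ldots,1\}$. By induction on the depth, the error at label $\lambda$ equals
\begin{equation}\label{eq:schauder}
(1-\lambda)E(z_{i-1})+\lambda E(z_i)+\sum_{j<J}2\,\mathrm{dist}(2^j\lambda,\mathbb Z)\,\zeta(V_j).
\end{equation}
Here $V_0\supseteq V_1\supseteq\cdots$ is a chain of cells, one per depth, whose label intervals contain $\lambda$. The sum does not involve the initial values.

Fix $(i,\lambda)$. The weights in \eqref{eq:schauder} are deterministic and lie in $[0,1]$. The windows of $V_0,V_1,\ldots$ are deterministic, disjoint and successive. Each $V_j$ and its pivot are known before the counting for $\zeta(V_j)$ begins.

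Multiply $\zeta(V_j)$ by the indicator that $V_j$ has mass at most $\mu_j$. This changes nothing on the event of Step~1. Taken one observation at a time, the sum is now a martingale. By \eqref{eq:w}, its increments are at most $12\cdot2^J/s$ in absolute value, and its predictable variance is at most
\[
\sum_{j<J}\frac{\mu_j}{4w_j}\le\frac{9J\mu}{s}.
\]
A martingale with increment bound $b$ and variance bound $v$ exceeds $C(\sqrt{vt}+bt)$ in absolute value with probability at most $2e^{-t}$ (Freedman, 1975). With $t=5L$, this threshold is at most a constant times
\[
\sqrt{JL\mu/s}+L2^J/s\lesssim L\sqrt{\mu/s}.
\]
Take a union bound over the at most $2e^{2L}$ labels.

\emph{Step 3: between the knots.} On a final cell, $H$ varies by at most $\mu_J\le3\mu2^{-J}\lesssim L\sqrt{\mu/s}$. This also covers $J=0$.
\end{proof}

\begin{lemma}\label{lem:modulus}
Under Assumption~\ref{asm}, let $\mu>0$ and $n\le e^L$. With probability $1-O(e^{-3L})$,
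\[
|(H_n-H)(b)-(H_n-H)(a)|\lesssim\sqrt{\mu L/n}+L/n
\]
for all $-\infty\le a\le b\le\infty$ with $F(b)-F(a)\le\mu$.
\end{lemma}

\begin{proof}
Treating positive and negative parts separately, assume $\xi_k\ge0$. The interval $(a,b]$ lies between an inner and an outer interval with endpoints among $\pm\infty$ and $Q(i/n)$, $0<i<n$, whose masses differ by at most $2/n$. The inner interval may be empty. There are at most $(n+1)^2$ such intervals. Apply Bernstein's inequality with exponent $5L$ and variance bound $\mu+2/n$ to those of mass at most $\mu+2/n$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:sweep} and \ref{thm:anytime}}

\begin{proof}[Proof of Theorem~\ref{thm:sweep}]
The mass of a coarse cell is a sum of at most $\ell+1$ spacings of $\ell K$ uniform variables. For $K>2$, it exceeds $2/K$ with probability at most
\begin{equation}\label{eq:grid}
\PP\{\mathrm{Bin}(\ell K,2/K)\le\ell\}\le e^{-\ell/4}=e^{-6L}.
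\end{equation}
For $K\le2$ it never does. So all coarse cells have mass at most $\mu=2/K$, except with probability $e^{-5L}$.

Apply Proposition~\ref{prop:sweep} conditionally on the first $n$ observations. The initial errors are $(H_n-H)(z_i)$. For $x\in[z_{i-1},z_i)$, Lemma~\ref{lem:modulus} shows that both adjacent initial errors differ from $(H_n-H)(x)$ by at most a constant times
\[
\sqrt{L/(Kn)}+L/n\lesssim L/\sqrt{Ks}.
\]
This proves the bound, with failure probability $O(e^{-3L})$.

On each coarse cell, $F_n$ is nondecreasing and takes values in $[y(z_{i-1}),y(z_i)]$. Neither truncation nor the running maximum can therefore increase the largest error on that cell. Inverting $|\widetilde F_n-F_n|_\infty\le\rho$ gives \eqref{eq:sandwich}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anytime}]
For $x\in[z_{i-1},z_i)$ put $D_t=(H_t-H)(x)-(H_t-H)(z_{i-1})$. Then
\[
\check H_n(x)-H_n(x)=\widetilde H_{n'}(x)-H_{n'}(x)+D_{n'}-D_n.
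\]
Use the preceding proof with $s=n'$, and Lemma~\ref{lem:modulus} at times $n'$ and $n$. The failure probability is $O(e^{-3L})$ for each of at most $e^L$ values of $n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:extreme}}

\begin{proof}
Let $R\ge1$ be the largest integer with $2^R\ell K\le n$, and put $n_r=\min(n,2^r\ell K)$. Up to time $n$, keep the $\ell K$ smallest observations seen so far. Let $b_r$ be the largest of them at time $n_r$, for $1\le r\le R+1$, and let $b_0=\infty$.

For $0\le r\le R$, divide the \emph{shell} $[b_{r+1},b_r)$ into $K$ cells. Its interior knots are the order statistics of ranks $\ell,2\ell,\ldots,(K-1)\ell$ at time $n_r$, each replaced by its maximum with $b_{r+1}$. When a knot is created, all smaller observations are in memory. Its count can therefore be maintained exactly. Below $b_{R+1}$, the function $F_n$ is known exactly.

As in \eqref{eq:grid}, a cell of shell $r$ has mass at most $\mu^{(r)}=2^{1-r}/K$, except with probability $e^{-6L}$. Also,
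\[
\PP\{F(b_{r+1})<2^{-r-2}\}\le\PP\{\mathrm{Bin}(2^{r+1}\ell K,2^{-r-2})\ge\ell K\}\le e^{-4L}.
\]
By Hoeffding's inequality, $F(b_1)\in[1/4,3/4]$ except with probability $2e^{-6L}$.

Use these shells to the left of $b_1$. To its right, use the mirror construction based on the largest observations, cut off at $b_1$. There are at most $3L$ shells, so their knots and counters take $O(KL)$ words. Sweep the shells one after another from left to right, each with its own mass bound and with length $\lfloor s/(3L)\rfloor$. At the two ends, write out $F_n$ itself.

Since $\mu^{(r)}\ge1/n$, the proof of Theorem~\ref{thm:sweep} bounds the error on a left shell $r$ by a constant times
\[
L^{3/2}\sqrt{\mu^{(r)}/s}\lesssim L^{3/2}\sqrt{F(x)/(Ks)}.
\]
On these shells $1-F(x)\ge1/4$. The right shells are symmetric. A union bound over the cells and shells completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mixing}}

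\begin{proof}
The joint law of $m$ observations spaced $q$ apart is within total variation distance $(m-1)\beta(q)$ of the product law (Yu, 1994). The grid event and the event of Proposition~\ref{prop:sweep} depend only on the observations at multiples of $q$. They therefore hold with probability $1-O(e^{-3L}+n\beta(q))$.

Apply Lemma~\ref{lem:modulus} in the same way to each residue class modulo $q$, and average over the classes. With probability $1-O(qe^{-3L}+n\beta(q))$, the oscillation of $F_n-F$ on every coarse cell is at most a constant times $\sqrt{qL/(Kn)}+qL/n$. Finally, $|y(z_i)-F_n(z_i)|\le\ell Kq/n$. The proof of Theorem~\ref{thm:sweep} now applies with this additional error.
\end{proof}

\section{Proofs for Results in Section~\ref{sec:bahadur}}

\begin{proof}[Proof of Theorem~\ref{thm:bahadur}]
Fix a coordinate and omit its index. Let $U_n$ be the empirical distribution function of the uniform variables $F(X_k)$. Almost surely, $F_n=U_n\circ F$. Put $u=F(\widetilde Q_n(\tau))$. By \eqref{eq:sandwich}, $|U_n(u)-\tau|\le\rho+1/n$.

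Lemma~\ref{lem:modulus} with $\mu=1$ gives $|u-\tau|\lesssim\rho+\sqrt{L/n}$. Applying it again with this value of $\mu$ gives
\[
|\{U_n(u)-u\}-\{U_n(\tau)-\tau\}|\lesssim\sqrt{\rho L/n}+(L/n)^{3/4}\lesssim\rho+(L/n)^{3/4}.
\]
Together with the bound on $U_n(u)-\tau$, this is the representation, uniformly in $\tau$. The total failure probability is $O(pe^{-2L})=O(n^{-2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
We use two published results. Consider i.i.d.\ centered vectors in $\RR^d$ whose coordinates are bounded and have variances bounded below. The maximum coordinate of their normalized sum is within Kolmogorov distance $C\{\log^5(dn)/n\}^{1/4}$ of its Gaussian analogue (Chernozhukov et al., 2022). The Gaussian maximum falls into any interval of length $t$ with probability at most $Ct\sqrt{\log(2d)}$. This is Nazarov's inequality (Chernozhukov, Chetverikov and Kato, 2017).

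By Theorem~\ref{thm:bahadur}, the statistic is within $C(\sqrt n\rho+L^{3/4}n^{-1/4})$ of
\[
\max_i\sup_{\tau_0\le\tau\le\tau_1}\sqrt n\,|F_{i,n}(Q_i(\tau))-\tau|.
\]
Restrict $\tau$ to a grid of at most $n+1$ points with mesh at most $1/n$. By monotonicity, this changes the last supremum by at most $n^{-1/2}$. By the reflection principle and a union bound, it changes the Gaussian supremum by $O(\sqrt{L/n})$, with probability $1-O(1/n)$.

Apply the first result to the grid coordinates and their negatives, so that $d\le2p(n+1)$. By the second, the preceding errors contribute $O(\sqrt{nL}\,\rho+L^{5/4}n^{-1/4})$ to the Kolmogorov distance.
\end{proof}

\section{Proofs for Results in Section~\ref{sec:lower}}

\subsection{Preliminaries}

Constants in this appendix may depend on $\kappa$ and $\nu$, and $n$ is large. In proving Theorem~\ref{thm:lower} we may assume $\kappa\le1/8$. For that proof we redefine
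\[
J=\Big\lfloor\frac{\kappa}{10\nu}\log_2n\Big\rfloor,
\]
and take $c$ so small that $M\le2^J$. We fix the seed, so that the algorithm is deterministic.

Let the algorithm also append its state to $O_t$ at every multiple of $T_*=\lceil n^{1/4}\rceil$ and at time $n$. It then writes at most $2n^{1-\kappa}$ bits, and $\widehat F$ is a function of the transcript $\Pi=(O_1,\ldots,O_n)$.

We use the \emph{rectangle property} from communication complexity. Cut the time axis into segments at deterministic times. The event that $\Pi$ and the states at the cuts take prescribed values is a product of events, one for each segment. Given these variables, the segments are therefore independent. The law of a segment is its original law, conditioned on leading from the given initial state to the given outputs and final state.

\subsection{Two information inequalities}

The first lemma bounds the trace of a Fisher information matrix. It says that $M$ bits retain no more information than about $M/\log n$ exact counters.

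\begin{lemma}\label{lem:fisher}
Let $\psi$ be a vector-valued function with $\EE\psi(X_1)=0$, $|\psi|\lesssim2^J$ and $\EE\{b^\top\psi(X_1)\}^2\lesssim|b|^2$ for all $b$. Then
\[
\EE\Big|\EE\Big(\sum_{k=1}^n\psi(X_k)\,\Big|\,\Pi\Big)\Big|^2\lesssim\frac{nM}{J}.
\]
\end{lemma}

\begin{proof}
Outside the times $1,\ldots,n$, there are no observations or outputs and the state does not change. Write $X_{(a,b]}$ for the observations with indices in $(a,b]$. Let $\mathrm I$ denote mutual information and $\mathrm{Ent}$ entropy.

\emph{Step 1: choice of a time scale.} For $1\le u\le2n$, let $W_u$ consist of $S_u$ and the strings $O_t$ with $u-2^{8J}<t\le u$. It can be encoded by listing $S_u$ and then each written bit with its time. Each written bit occurs in at most $2^{8J}\le n^{0.8\kappa}$ of the $W_u$. Hence
\[
\sum_u\mathrm{Ent}(W_u)\lesssim nM+2^{8J}n^{1-\kappa}\log n\lesssim nM.
\]
For the $J$ values $T\in\{2^{7J},2^{7J+1},\ldots,2^{8J-1}\}$, put
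\[
I_{u,T}=\mathrm I\big(W_u;\,X_{(u-2T,u-T]}\,\big|\,X_{(0,u-2T]}\big).
\]
For fixed $u$, the intervals $(u-2T,u-T]$ are disjoint and adjacent. The chain rule gives $\sum_TI_{u,T}\le\mathrm{Ent}(W_u)$. So some $T$ satisfies $\sum_uI_{u,T}\lesssim nM/J$. For this $T$, some residue class $\mathcal U\subset\{1,\ldots,2n\}$ modulo $T$ satisfies
\begin{equation}\label{eq:scale}
T\sum_{u\in\mathcal U}I_{u,T}\lesssim nM/J.
\end{equation}
The intervals $(u-2T,u-T]$, $u\in\mathcal U$, cover each of $1,\ldots,n$ exactly once. Define
\[
Z_u=\sum_{k\in(u-2T,u-T]}\psi(X_k),\qquad Y_u=\EE\big(Z_u\,\big|\,W_u,X_{(0,u-2T]}\big).
\]

\emph{Step 2: one interval.} Let $\mathcal K$ be the Kullback--Leibler divergence of the conditional law of $X_{(u-2T,u-T]}$, given $W_u$ and $X_{(0,u-2T]}$, from its unconditional law. Since the observations are independent, $\EE\mathcal K=I_{u,T}$.

For $|b|\le2^{-J}$, the variable $b^\top\psi(X_1)$ is bounded by a constant. Hence $\log\EE e^{b^\top Z_u}\le C_2T|b|^2$ for a constant $C_2$. The variational formula for the divergence gives
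\[
b^\top Y_u\le\mathcal K+C_2T|b|^2\qquad\text{for all }|b|\le2^{-J}.
\]
On the event $|Y_u|\le2C_2T2^{-J}$, choose $b=Y_u/(2C_2T)$ to obtain $|Y_u|^2\le4C_2T\mathcal K$.

For the complementary event, note that $\EE|Y_u|^4\le\EE|Z_u|^4\lesssim T^22^{4J}$. Its contribution to $\EE|Y_u|^2$ is thus at most $\EE|Y_u|^4/(2C_2T2^{-J})^2\lesssim2^{6J}$. Therefore
\begin{equation}\label{eq:oneblock}
\EE|Y_u|^2\lesssim TI_{u,T}+2^{6J}.
\end{equation}

\emph{Step 3: summation.} Split $\mathcal U$ into its two residue classes modulo $2T$, and let $\mathcal U'$ be one of them. Let $\mathcal G$ be generated by $\Pi$ and the states at the times in $\mathcal U'$. By the rectangle property, for $u\in\mathcal U'$,
\[
\EE(Z_u\mid\mathcal G)=\EE\big(Z_u\mid S_{u-2T},S_u,(O_t)_{u-2T<t\le u}\big)=Y_u.
\]
Each $Y_u$ is a function of $X_{(0,u]}$ and has mean zero given $X_{(0,u-2T]}$. So the $Y_u$, $u\in\mathcal U'$, are orthogonal. By Jensen's inequality,
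\[
\EE\Big|\EE\Big(\sum_{u\in\mathcal U'}Z_u\,\Big|\,\Pi\Big)\Big|^2\le\sum_{u\in\mathcal U'}\EE|Y_u|^2.
\]
Combine the two classes and use \eqref{eq:scale} and \eqref{eq:oneblock}. The quantity in the lemma is at most a constant times $nM/J+n2^{6J}/T$. Since $T\ge2^{7J}$, this is $O(nM/J)$.
\end{proof}

The second lemma passes from Fisher information to divergence. It matters that the expectation is taken under the unperturbed law, which will be common to all our alternatives.

\begin{lemma}\label{lem:kl}
Let $P$ and $P'$ be the laws of $\Pi$ under densities $f$ and $f(1+g)$, where $|g|_\infty\le n^{-0.45}$. Then
\[
\KL(P\,\|\,P')\le2\,\EE_f\Big\{\EE_f\Big(\sum_{k=1}^ng(X_k)\,\Big|\,\Pi\Big)\Big\}^2+1.
\]
\end{lemma}

\begin{proof}
Cut time at the multiples of $T_*$ into segments $A_1,A_2,\ldots$ The states at the cuts are part of $\Pi$. By the rectangle property,
\[
\frac{P'(\Pi)}{P(\Pi)}=\prod_i(1+R_i),\qquad
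1+R_i=\EE_f\Big(\prod_{k\in A_i}\{1+g(X_k)\}\,\Big|\,\Pi\Big).
\]
Since $\EE_fg(X_1)=0$, we have $\EE_fR_i=0$. Put $G_i=\EE_f(\sum_{k\in A_i}g(X_k)\mid\Pi)$. As $T_*|g|_\infty\le2n^{-0.2}$, expanding the product gives $|R_i|\le1/2$ and $|R_i-G_i|\lesssim n^{-0.4}$.

Now $-\log(1+r)\le-r+r^2$ for $|r|\le1/2$. There are $O(n^{3/4})$ segments, so
\[
\KL(P\,\|\,P')\le\sum_i\EE_fR_i^2\le2\sum_i\EE_fG_i^2+O(n^{3/4-0.8}).
\]
The $G_i$ are orthogonal, by the argument in Step~3 above.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
\emph{Step 1: a family of distributions.} Fix a smooth function $\phi$ supported in $[0,1]$, with $|\phi|_\infty=1$, $\phi\ge0$ on $[0,1/2]$ and $\phi\le0$ on $[1/2,1]$. Put $\gamma=\int|\phi|>0$.

Let $v$ range over the dyadic intervals $[k2^{-j},(k+1)2^{-j})\subset[0,1)$ with $J\le j<2J$, and write $j=j(v)$. Put $\phi_v(x)=\phi(2^jx-k)$. Let $h_v$ equal $1$ on the left half of $v$, $-1$ on its right half and $0$ elsewhere. For a small constant $c_0\in(0,1)$, define
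\[
\delta=\frac{c_0J}{\sqrt{nM}},\qquad
\varepsilon=\frac{\gamma J\delta}{5},\qquad
F_\theta(x)=x+\sum_v\theta_v\phi_v(x),\quad 0\le x\le1.
\]
If $\max_v|\theta_v|\le11J\delta$, the first $\nu+1$ derivatives of the sum are $O(J\delta\,2^{2J(\nu+1)})=o(1)$. Thus $F_\theta\in\mathcal F_\nu$. Write $f_\theta$ for its density and $P_\theta$ for the law of $\Pi$. Let the prior $\pi$ be uniform on the cube $\Theta=\{\theta:\max_v|\theta_v|\le10J\delta\}$.

For $x\in[0,1)$, define a shift $\Delta^x$ by $\Delta^x_v=\delta h_v(x)$. It has $J$ nonzero coordinates. We bound
\[
\overline{\KL}=\int_0^1\!\!\int\KL(P_\theta\,\|\,P_{\theta+\Delta^x})\,\pi(d\theta)\,dx
\]
from above and from below.

\emph{Step 2: small memory makes the divergence small.} Put $\chi_v=2^{-j(v)/2}\phi_v'$. Each $\chi_v$ integrates to zero. If $v'\subseteq v$ lies $d$ levels below $v$, the Lipschitz bound on $\chi_v$ therefore gives $|\int\chi_v\chi_{v'}|\lesssim2^{-3d/2}$. Disjoint intervals give zero. An interval has at most $2^d$ descendants and one ancestor at distance $d$. The Gram matrix of the $\chi_v$ thus has bounded absolute row sums, and hence bounded operator norm.

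It follows that $\psi=(\chi_v/f_\theta)_v$ satisfies the hypotheses of Lemma~\ref{lem:fisher} under $F_\theta$. Let $Y=\EE_\theta(\sum_k\psi(X_k)\mid\Pi)$. We have $f_{\theta+\Delta^x}=f_\theta(1+g_x)$, where
\[
g_x=\delta\sum_v2^{j(v)/2}h_v(x)\,\psi_v,\qquad |g_x|_\infty\le C\delta4^J\le n^{-0.45}.
\]
The Haar functions $2^{j(v)/2}h_v$ are orthonormal. By Lemmas~\ref{lem:kl} and \ref{lem:fisher},
\begin{equation}\label{eq:klupper}
\overline{\KL}\le2\delta^2\int\EE_\theta|Y|^2\,\pi(d\theta)+1\le C\delta^2\frac{nM}{J}+1=Cc_0^2J+1.
\end{equation}
Here $C$ does not depend on $c_0$.

\emph{Step 3: accuracy makes the divergence large.} Consider the $2^J$ closed dyadic intervals $V\subset[0,1]$ of length $2^{-J}$. Call $V$ \emph{bad for $\theta$} if the oscillation of $\widehat F-F_\theta$ on $V$ exceeds $\varepsilon$. Let $\mathbf P$ be the joint law of $\theta\sim\pi$ and $\Pi\sim P_\theta$. Suppose, for a contradiction, that
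\begin{equation}\label{eq:success}
\mathbf P(\text{no interval is bad for }\theta)\ge1/4.
\end{equation}
Let $p_V$ be the $\mathbf P$-probability that $V$ is the only bad interval for $\theta$. These events are disjoint, so $\sum_Vp_V\le1$.

The function $\sum_v|\phi_v|$ has period $2^{-J}$, takes values in $[0,J]$ and has mean $\gamma J$. Let $\mathcal X$ be the set on which it is at least $\gamma J/2$. Then $\mathcal X$ occupies the same fraction of every $V$, and this fraction is at least $\gamma/2$.

Fix $x\in\mathcal X\cap V$. The difference $F_{\theta+\Delta^x}-F_\theta$ vanishes outside the interior of $V$. At the point $x$ it equals
\[
\delta\sum_vh_v(x)\phi_v(x)=\delta\sum_v|\phi_v(x)|>2\varepsilon.
\]
Consequently, whenever no interval is bad for $\theta$, the interval $V$ is the only bad interval for $\theta+\Delta^x$.

Let $\mathcal A_x$ be the event that no interval is bad for $\theta$ and that $\theta+\Delta^x\in\Theta$. The shift leaves $\Theta$ with prior probability at most $1/20$. By \eqref{eq:success}, $\mathbf P(\mathcal A_x)\ge1/5$.

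Let $\mathbf P_x$ be the joint law of $\theta\sim\pi$ and $\Pi\sim P_{\theta+\Delta^x}$. Since $\pi$ is uniform, the substitution $\theta'=\theta+\Delta^x$ gives $\mathbf P_x(\mathcal A_x)\le p_V$. By the data-processing inequality,
\[
\int\KL(P_\theta\,\|\,P_{\theta+\Delta^x})\,\pi(d\theta)=\KL(\mathbf P\,\|\,\mathbf P_x)\ge\tfrac15\log(1/p_V)-\log2.
\]
By Jensen's inequality, the average of $\log(1/p_V)$ over $V$ is at least $J\log2$. Integrating over $x\in\mathcal X$ yields
\[
\overline{\KL}\ge\frac{\gamma}{2}\Big(\frac J5-1\Big)\log2.
\]
For small $c_0$ and large $n$, this contradicts \eqref{eq:klupper}.

\emph{Step 4: conclusion.} Thus \eqref{eq:success} fails for every seed. Averaging over the seed, there is $\theta\in\Theta$ under which some interval is bad with probability at least $3/4$. On that event, $|\widehat F-F_\theta|_\infty>\varepsilon/2$.

By Lemma~\ref{lem:modulus}, with probability $1-o(1)$ the oscillation of $F_n-F_\theta$ on every $V$ is $O(\sqrt{2^{-J}(\log n)/n})$. This is below $\varepsilon/2$, because $M\le2^J$. On both events, $|\widehat F-F_n|_\infty>\varepsilon/4$. Finally, $\varepsilon\asymp(\log n)^2/\sqrt{nM}$.
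\end{proof}

\subsection{Proof of Corollary~\ref{cor:exact}}

\begin{proof}
Theorem~\ref{thm:lower} gives the lower bounds that involve $M$. The lower bound $n^{-1/2}$ for estimating $F$ follows from Le Cam's two-point method with the densities $1$ and $1+n^{-1/2}\phi'$.

For the upper bounds, use Theorem~\ref{thm:anytime} with $\xi_k\equiv1$ and $L=\lceil\log n\rceil$, and truncate the estimate to $[0,1]$. Round each observation up to a multiple of $n^{-4}$. With probability $1-O(n^{-2})$, no two rounded observations coincide. All comparisons are then unchanged. The estimate and the empirical distribution function jump only at observations, so their uniform distance is unchanged as well. Rounding moves $F_n$ itself by at most $1/n$.

In a sweep of depth $J\ge1$ started at time $n'$, the values are rationals of size $O(L)$ with common denominator $n'w_02^{J+1}$. Every word therefore takes $O(\log n)$ bits. The memory is $O(KL^2)$ bits, and we can choose $K\asymp M/L^2$.

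By \eqref{eq:w}, all sweeps together write $O(\sqrt{nK}+KL^2)$ bits. This is at most $n^{1-\kappa}$ when $c$ is small. The estimate \eqref{eq:anytime} is a function of the output and the final state, and
\[
\EE|\widehat F-F_n|_\infty\lesssim\frac{L}{\sqrt{Kn}}+\frac1n\asymp\frac{(\log n)^2}{\sqrt{nM}}.
\]
Adding $\EE|F_n-F|_\infty\lesssim n^{-1/2}$ gives the second upper bound.

For the last assertion, sufficiency follows from the first upper bound, using only part of the memory if $M>n^c$. Necessity follows from Theorem~\ref{thm:lower}, applied along any subsequence on which $M/(\log n)^4$ is bounded.
\end{proof}

\section{Proofs for Results in Section~\ref{sec:tests}}

\begin{proof}[Proof of Corollary~\ref{cor:tests}]
The first assertion follows from Lemma~\ref{lem:memory}, Theorem~\ref{thm:anytime} and the triangle inequality.

For two samples, toss a fair coin at each step. Pass either $X_k$ with mark $1$ or $X_k'$ with mark $-1$ to the grid construction and the sweeps. This stream satisfies Assumption~\ref{asm}, with marginal $(F+F')/2$ and $H=(F-F')/2$. Store both members of the first $\ell K$ pairs, and let the coarse counters record $(F_n-F_n')/2$ in place of $H_n$.

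Proposition~\ref{prop:sweep} allows any initial values. The proofs of Theorems~\ref{thm:sweep} and \ref{thm:anytime} use $H_n$ only through the oscillation of $H_n-H$ on the coarse cells. Each coarse cell has mass at most $4/K$ under both $F$ and $F'$. Lemma~\ref{lem:modulus}, applied to each sample separately, therefore gives the same oscillation bound.
\end{proof}

\end{document}
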